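# Lift-Preserving Disclosure Limitation of Sensitive Rules at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Owners of transaction data often wish to release it for mining while withholding certain rules. Deleting items removes the sensitive itemsets, but it also distorts the others, and minimizing the number of itemsets lost is NP-hard.

This paper studies sanitizers that delete items at random from each transaction separately. They must never release a sensitive itemset, and must multiply the expected support of every itemset $X$ containing no sensitive one by exactly $p^{|X|}$, which preserves its lift. For every family of sensitive itemsets of size at least two, we show that the best rate $p$ is $\kappa^{-1+o(1)}$. Here $\kappa$ is the largest number of items that can be ruled out by adding one item to a releasable transaction. Given any bound $\kappa'\ge\kappa$, the rate $1/(40(\kappa'+1))$ is attained exactly in expected polynomial time. The best rate itself is NP-hard to approximate within $n^{1/2-\varepsilon}$ for $n$ items. We also show that the independence polynomial of a hypergraph has no zeros of modulus at most $1/(40(\kappa+1))$. Earlier bounds used the maximum degree, which is at least $\kappa$ and can be exponentially larger.

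## 1 Introduction

A database can be harmless record by record and still reveal a rule that its owner must protect. Atallah, Bertino, Elmagarmid, Ibrahim and Verykios [2] asked how to alter a database so that given frequent itemsets disappear while the remaining knowledge survives. They proved that minimizing the number of itemsets lost at a fixed support threshold is NP-hard, and they proposed a heuristic.

Some loss of support is unavoidable when items are deleted. An uneven loss is especially harmful, because the miner cannot tell a weak association from a censored one. An even loss can be corrected. If each item is kept independently with probability $p$, the expected support of $X$ is multiplied by $p^{|X|}$, and the miner rescales the thresholds. Independent sampling, however, preserves the sensitive itemsets as well.

We ask for deletions that act exactly like independent sampling on every itemset containing no sensitive one, and that eliminate the sensitive itemsets completely. We call such a sanitizer *faithful*. For example, to hide $ABC$, intersect each transaction over these three items with one of $\emptyset,AB,AC,BC$, chosen uniformly. Each item survives with probability $1/2$, each pair with probability $1/4$, and $ABC$ never survives. For a general family, there are exponentially many such equations.

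In this paper, the best uniform rate of a faithful sanitizer is determined for every family of sensitive itemsets of size at least two, up to a subpolynomial factor. It is $\kappa^{-1+o(1)}$, where $\kappa$ is a combinatorial parameter that we call the *conflict degree*. Given an upper bound on $\kappa$, our algorithm meets all the equations exactly, at a rate inversely proportional to that bound. It only needs to test whether a set contains a sensitive itemset, so the family may be exponentially large.

The paper proceeds as follows. Section 2 reviews earlier work. Section 3 formulates the problem, bounds the rate from above, and shows that the best rate is hard to approximate. Section 4 presents the algorithm and a zero-free region for independence polynomials. Section 5 lists open questions.

## 2 Related Work

The formulation of [2] led to border-based heuristics [17] and to exact methods based on integer programming [9], among others. These methods control which itemsets cross a fixed threshold in one database. Our guarantee concerns the expected values of all non-sensitive supports in every database, and it requires the miner to rescale the threshold.

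Clifton [5] limits mining by releasing a sample of the data. Randomization operators [6, 15] perturb each transaction so that supports can be estimated while individual records are obscured. We use an operator of this kind for a different purpose: it separates prescribed sensitive itemsets from the others.

When all sensitive itemsets are pairs, the distribution we need is the extremal distribution in Shearer's analysis of the Lovász Local Lemma [16]. Harvey, Srivastava and Vondrák [11] approximate the associated independence polynomial on graphs of bounded degree. For hypergraphs of maximum degree $\Delta$, Galvin et al. [8] found a zero-free disc of radius about $1/(e\Delta)$. Bencs and Buys [3] obtained the optimal radius $(\Delta-1)^{\Delta-1}/\Delta^\Delta$ for $\Delta\ge2$. By formula (2) below, their theorem implies that a faithful sanitizer exists at that rate. The main difference is that their bound is tight for the worst family of a given degree, whereas ours is nearly tight for every family. Also, the algorithms in [3, 8] are polynomial only for bounded degree and bounded edge size.

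Several tools are borrowed. Recovering a set from the answers along a decision tree is the idea of Razborov's proof of Håstad's switching lemma [14]. Bounds on high-order coefficients in terms of sensitivity appear in [10, 13] for functions on the whole cube. We need such bounds on an arbitrary simplicial complex. The induction in Theorem 4 is of Kirkwood–Salsburg type [7]. The sampler uses Bernoulli factories [12] and a subcritical recursion in the manner of Anand and Jerrum [1].

## 3 Association Rules and Faithful Sanitization

In this section faithful sanitizers are defined and the main results are stated. The upper bound on the rate and the hardness result are then proved.

### 3.1 The Problem

Let $J$ be a set of $n$ items. A database is a multiset of transactions $T\subseteq J$. The *support* of an itemset $X$ is the number of transactions containing it, and $\mathrm{fr}(X)$ is the corresponding fraction. The *lift* of $X$, also called its interest [4], is $\mathrm{fr}(X)/\prod_{v\in X}\mathrm{fr}(\{v\})$.

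Let $B$ be a nonempty family of sensitive itemsets, each of size at least two. An itemset is *safe* if it contains no member of $B$. The safe itemsets form a *complex* $K$, that is, a nonempty family closed under taking subsets.

We write $X+v$ for $X\cup\{v\}$. For a vector $p$, put $p^X=\prod_{v\in X}p_v$ and $p(X)=\sum_{v\in X}p_v$. For $I\in K$ and $O\subseteq J\setminus I$, define the complex
$$K_{I,O}=\{Y\subseteq O: I\cup Y\in K\}$$
on the ground set $O$. Two special cases are the *link* $K/I=K_{I,J\setminus I}$ and the *deletion* $K-v=K_{\emptyset,J\setminus\{v\}}$. The *independence polynomial* is $Z_K(z)=\sum_{X\in K}z^X$.

**Definition 3.1 (Faithful sanitizer.)** A *sanitizer* assigns to every $T\subseteq J$ a random subset $T'\subseteq T$, and is applied independently to each transaction. It is *faithful with rates* $p\in(0,1]^J$ if, for all $X\subseteq T$,
$$\Pr[X\subseteq T']=\begin{cases}p^X&\text{if }X\in K,\\0&\text{otherwise.}\end{cases}\tag{1}$$
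The vector $p$ is *feasible* if such a sanitizer exists.

By inclusion–exclusion, (1) holds if and only if $T'$ is always safe and
$$\Pr[T'=I]=p^I\,Z_{K_{I,T\setminus I}}(-p)\quad\text{for every safe }I\subseteq T.\tag{2}$$

Preserving lifts forces this definition.

**Proposition 1.** *Suppose that every item lies in a safe pair. A sanitizer that releases only safe transactions is faithful for some $p$ if and only if the following holds. In every database, every safe itemset of positive support has a well-defined lift under the expected released frequencies, equal to its original lift.*

*Proof.* For a faithful sanitizer the factors $p_v$ cancel. Conversely, let $p_v(T)=\Pr[v\in T']$. The database $\{T\}$ shows that $p_v(T)>0$ for $v\in T$, and that $\Pr[X\subseteq T']=\prod_{v\in X}p_v(T)$ for safe $X\subseteq T$.

Fix $v$ and a safe pair $\{u,v\}$. Let $T$ contain both items, and let $U$ contain $v$ but not $u$. In the database $\{T,U\}$ the pair has lift 1, and its released lift is $2p_v(T)/(p_v(T)+p_v(U))$. Hence $p_v(T)=p_v(U)$ for all such $T,U$. So $p_v(T)$ is the same for all transactions containing $v$. □

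*Note (utility).* A safe itemset $X$ of support $s$ has released support distributed as $\mathrm{Binomial}(s,p^X)$. For a uniform rate $p$, let the miner replace the threshold $t$ by $tp^{|X|}$, and let $0<\gamma<1$. By the Chernoff bound, all safe itemsets of size at most $\ell$ with support outside $(1\pm\gamma)t$ are classified correctly, except with probability $(n+1)^\ell e^{-\gamma^2tp^\ell/4}$. Items that occur in no sensitive itemset can be set aside and always kept.

*Note (disclosure).* Suppose that transactions are drawn independently from a source. By (1), two sources that agree on all safe frequencies give identically distributed releases. The release does not conceal the family $B$, or anything that the safe frequencies themselves imply.

We address two problems.

**PROBLEM 1:** Given $B$, determine the supremum $p^*$ of the feasible uniform rates.

**PROBLEM 2:** Given $B$, rates $p$ and a transaction $T$, sample $T'$ satisfying (1) efficiently.

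**Definition 3.2 (Conflicts.)** For $v\notin X$, let
$$\Gamma(X,v)=\{u\notin X+v:\ X+u\in K,\ X+v\in K,\ X+u+v\notin K\}.$$
The *conflict degree* is $\kappa=\max_{X,v}|\Gamma(X,v)|$. The *load* of $p$ on $K$ is $\max_{X,v}\big(p_v+p(\Gamma(X,v))\big)$.

A uniform rate $p$ has load $p(\kappa+1)$. Each $u\in\Gamma(X,v)$ lies with $v$ in a sensitive itemset inside $X+u+v$, and different $u$ give different itemsets. Thus $\kappa\le\Delta$, where $\Delta$ is the largest number of sensitive itemsets containing one item.

For $x\ge1$ and a sufficiently large absolute constant $C$, put
$$\Phi(x)=\exp\Big(C\sqrt{\ln(3x)\,\ln\ln(3x)}\Big).$$
This function is increasing, and $\Phi(x)=x^{o(1)}$ as $x\to\infty$.

**Theorem 1.** *Every feasible $p$ has load at most $\Phi(1/\min_vp_v)$.*

**Theorem 2.** *Every $p$ of load at most $1/40$ is feasible. For rational $p$ of such load, an algorithm samples $T'$ exactly according to (1). It uses an expected $O(|T|^3)$ safety tests and expected polynomial additional time.*

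**Corollary 1.** *For every family $B$ as above,*
$$\frac1{40(\kappa+1)}\le p^*\le\frac{\Phi(40(\kappa+1))}{\kappa+1}.$$
*If $q$ is any feasible vector, the algorithm works for every positive rational $p\le q/(40\,\Phi(1/\min_vq_v))$.*

*Proof.* Theorem 2 gives the lower bound. By Theorem 1, a feasible uniform rate $q\ge1/(40(\kappa+1))$ satisfies $q(\kappa+1)\le\Phi(40(\kappa+1))$. The last claim holds because the load is monotone and scales linearly with the rates. □

Theorem 1 is proved next. Theorem 2 is proved in Section 4.

### 3.2 Conflicts Limit the Rate

Both proofs use the same decision tree. Let $L$ be a complex on a linearly ordered set. For a subset $A$ of that set, put
$$c(A)=\sum_{Y\subseteq A,\ Y\in L}(-1)^{|A\setminus Y|}.$$

The tree $\mathcal T(A)$ decides whether an unknown subset of $A$ belongs to $L$. A node $(I,O)$ records the elements known to be in and out. The root is $(\emptyset,\emptyset)$.

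- If $I\notin L$, the node is a leaf of value 0.
- Otherwise, start with $Y=I$ and scan $A\setminus(I\cup O)$ in increasing order. Add each element to $Y$ if the result is in $L$, and *reject* it otherwise. The final $Y$ is the *greedy set* of the node.
- If nothing was rejected, the node is a leaf of value 1. Otherwise it is internal and queries the first rejected element $u$. Answer 1 leads to $(I+u,O)$ and answer 0 to $(I,O+u)$.

A string $b\in\{0,1\}^{k-1}$ is a *$k$-path* if following its answers from the root visits $k$ internal nodes. A *trace of length $k$* is a pair $(A,b)$ in which $|A|=k$ and $b$ is a $k$-path of $\mathcal T(A)$. We write $|b|$ for the number of ones in $b$.

**Lemma 1.**

*(a) If $|A|=k\ge1$, then $c(A)=\sum_b(-1)^{k-|b|}$, summed over the traces $(A,b)$.*

*(b) Let $A$ have any size, and let $b$ be a $k$-path of $\mathcal T(A)$ with greedy sets $Y_1,\dots,Y_k$. Suppose that $W$ is disjoint from $A$ and that $Y_i\cup W\in L$ for all $i$. Then $b$ is a $k$-path of $\mathcal T(A\cup W)$, with the same rejected and queried elements at each node.*

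*Proof.* (a) The leaves partition the subsets of $A$ into subcubes on which membership in $L$ is constant. A subcube of positive dimension contributes zero to $c(A)$, so only leaves at depth $k$ matter. Their parents are the internal nodes at depth $k-1$, which correspond to the traces. At such a node $(I,O)$, with remaining element $u$, we have $I\in L$ and $I+u\notin L$. Its two leaves contribute $(-1)^{k-|I|}$, and $|I|=|b|$.

(b) Compare the two scans at the $i$th node. By induction along the scan, the current set in the larger scan is contained in $Y_i\cup W$ and contains the current set of the smaller scan. Elements of $Y_i\cup W$ are therefore accepted, and elements rejected in the smaller scan are rejected again. □

The next lemma says that a faithful sanitizer rarely deletes everything.

**Lemma 2.** *Let $K$ be a complex containing all singletons of its ground set $J$. Let $S$ be a random set satisfying (1) for $T=J$, and let $m=p(J)$. For an absolute constant $c_0>0$ and all $m$ above an absolute constant,*
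$$\Pr[S=\emptyset]\le\exp\big(-c_0(\ln m)^2/\ln\ln m\big).$$

*Proof.* We bound a high central moment of $|S|$ in all links at once.

For $X\in K$, call $u\notin X$ *available* if $X+u\in K$. Let $m(X)$ be the total rate of the available items. For available $u$, put $d(X,u)=m(X)-m(X+u)\ge0$. Sums over $u$ below range over available items.

Conditioned on $X\subseteq S$, the set $S\setminus X$ satisfies (1) for $K/X$. Let $N_X$ be its size. Then $\mathbb EN_X=m(X)$ and $\mathbb E[N_X(N_X-1)]=\sum_up_um(X+u)$. Hence $\operatorname{Var}N_X=m(X)-\sum_up_ud(X,u)$, which gives
$$\operatorname{Var}N_X\le m,\qquad\sum_up_ud(X,u)\le m.\tag{3}$$
Set
$$k=2\Big\lfloor\frac{\ln m}{40\ln\ln m}\Big\rfloor,\qquad h=\lfloor m^{1/6}\rfloor,\qquad\rho=\max\Big\{m^{3/4},\ \max_{X\in K}\|N_X-m(X)\|_k\Big\},$$
where $\|\xi\|_k=(\mathbb E|\xi|^k)^{1/k}$. We will show that $\rho\le m^{12/13}$.

*Step 1: items with many conflicts are rare.* We claim that, for $X\in K$ and $1\le i\le k$,
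$$\sum_up_ud(X,u)^i\le11m^{1/4}(2\rho)^i.\tag{4}$$
By (3), the items with $d(X,u)\le\rho$ contribute at most $m\rho^{i-1}\le m^{1/4}\rho^i$. The remaining items form a set $U$ with $p(U)\le m^{1/4}$.

Take $u\in U$ and condition on $X+u\subseteq S$. Then $|S\setminus X|$ has mean $m(X)-d(X,u)+1$ and variance at most $m$. Since $d(X,u)>m^{3/4}$, Chebyshev's inequality gives $|S\setminus X|\le m(X)-d(X,u)/2$ with probability at least $3/4$. Markov's inequality gives $|S\cap U|\le5m^{1/4}$ with probability at least $3/4$. Therefore
$$\rho^i\ge\mathbb E|N_X-m(X)|^i\ge\sum_{u\in U}p_u\,\mathbb E\left[\frac{\big||S\setminus X|-m(X)\big|^i}{|S\cap U|}\ \middle|\ X+u\subseteq S\right]\ge\sum_{u\in U}\frac{p_u(d(X,u)/2)^i}{10m^{1/4}}.$$
This proves (4).

*Step 2: short random words rule out few items.* Fix $X\in K$. A random *letter* equals each available item $u$ with probability $p_u/m$, and is blank otherwise. A random word consists of independent letters. A word is *safe* if its non-blank letters are distinct and, together with $X$, form a member of $K$.

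For a safe word $y$, let $X\cup y$ denote that member and put $\beta(y)=m(X)-m(X\cup y)$. A further random letter makes $y$ unsafe with probability $\beta(y)/m$.

For a random word $y$ of any fixed length at most $h$, and $1\le i\le k$, we claim that
$$\mathbb E\big[\beta(y)^i\,;\ y\text{ safe}\big]\le E_i:=11hm^{-3/4}(2i\rho)^i.\tag{5}$$
Let $\xi_t$ be the increase of $\beta$ at letter $t$ if the first $t$ letters are safe, and zero otherwise. By (4), the conditional expectation of $\xi_t^a$ given the earlier letters is at most $11m^{-3/4}(2\rho)^a$ for $1\le a\le k$.

Expand $(\sum_t\xi_t)^i$ and group the terms by which indices coincide. A partition of the $i$ factors into $j$ blocks contributes at most $(11hm^{-3/4})^j(2\rho)^i$ in expectation. There are at most $i^i$ partitions, and $11hm^{-3/4}\le1$. This proves (5).

*Step 3: alternating sums are small.* Write $(N)_j=N(N-1)\cdots(N-j+1)$, and define
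$$\gamma_i=\sum_{j=0}^i\binom ij(-m(X))^{i-j}\,\mathbb E(N_X)_j.$$
Then $\gamma_0=1$ and $\gamma_1=0$. Fix $2\le i\le k$.

In a word $y$, the sets of positions holding safe subwords form a complex. Let $c(y)$ and $\mathcal T(y)$ refer to this complex and to the set of all positions. A word with a blank has $c(y)=0$. By (1), $\mathbb E(N_X)_j$ is the sum of $p_{u_1}\cdots p_{u_j}$ over safe words $u_1\cdots u_j$ without blanks. It follows that $\gamma_i=m^i\,\mathbb Ec(y)$ for a random word $y$ of length $i$.

For a word of length $s\ge i$, call an $i$-path *tight* if every position rejected along it is one of its $i$ queried positions. Let $Q_s\le2^{i-1}$ be the expected number of tight $i$-paths. When $s=i$ every $i$-path is tight, so Lemma 1(a) gives $|\gamma_i|\le m^iQ_i$.

Call a tight path *heavy* if the subword on one of its greedy sets has $\beta>m/(i(s+1))$. Let $Q'_s$ be the expected number of heavy paths.

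Take a tight path that is not heavy, and insert a random letter at any one of the $s+1$ places in the word. With probability at least $1-1/(s+1)$, all $i$ greedy sets remain safe when this letter is added. By Lemma 1(b), the path is then tight in the longer word, and the new position is not queried. A tight path in the longer word has $s+1-i$ unqueried positions. Counting pairs of a tight path and an unqueried position gives
$$(s+1-i)\,Q_{s+1}\ge s\,(Q_s-Q'_s).$$
Put $\omega_s=\binom{s-1}{i-1}\ge(s/i)^{i-1}$. Since $\omega_{s+1}/\omega_s=s/(s+1-i)$, telescoping yields
$$Q_i\le\frac{2^{i-1}}{\omega_h}+\sum_{s=i}^{h-1}\frac{Q'_s}{\omega_s}.\tag{6}$$

A greedy set on a tight path omits at most $i$ positions. If the path is heavy, extend the offending greedy set to a maximal safe set of positions. This does not decrease $\beta$. The maximal set omits some number $a\le i$ of positions, and each omitted letter makes it unsafe. Given the retained letters, that event has probability $(\beta/m)^a$.

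When $i(s+1)\beta/m>1$, we have $\binom sa(\beta/m)^a\le(i(s+1)\beta/m)^i/a!$. A union bound over the omitted positions and (5) now give
$$Q'_s\le2^{i-1}e\,\big(i(s+1)/m\big)^iE_i,\qquad\text{so}\qquad\frac{m^iQ'_s}{\omega_s}\le s\,(4i^2)^iE_i.$$
Substituting in (6), and using $i/2\le i-1$, $i\le k$ and $2k\le h$, we obtain
$$|\gamma_i|\le m^i(2i/h)^{i-1}+11m^{-1/4}(8i^3\rho)^i\le R^i,$$
where
$$R=2\sqrt k\,m^{11/12}+32k^3m^{-1/(4k)}\rho.$$

*Step 4: closing the estimate.* The definition of $\gamma_i$ gives
$$\mathbb Ee^{\theta(N_X-m(X))}=e^{m(X)(e^\theta-1-\theta)}\sum_{i\ge0}\gamma_i\frac{(e^\theta-1)^i}{i!}.$$
Terms with $i>k$ do not affect the coefficient of $\theta^k$, so discard them. On the circle $|\theta|=1/R$ we have $|e^\theta-1|\le2/R$ and $|e^\theta-1-\theta|\le1/R^2\le1/m$. The remaining expression thus has modulus at most $e^3$.

Since $k$ is even and large, Cauchy's estimate gives
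$$\mathbb E|N_X-m(X)|^k\le e^3k!\,R^k\le(kR)^k.$$
This holds for every $X$, and $m^{3/4}\le kR$, so $\rho\le kR$. The choice of $k$ gives $m^{1/(4k)}\ge(\ln m)^5$, and hence $32k^4m^{-1/(4k)}\le1/2$. Consequently
$$\rho\le4k^{3/2}m^{11/12}\le m^{12/13}.$$
Finally, $m(\emptyset)=m$, so $\Pr[S=\emptyset]\le(\rho/m)^k\le m^{-k/13}$. □

*Proof of Theorem 1.* Let $S$ be the sanitized version of $J$. Fix $X$ and $v$ with $\Gamma=\Gamma(X,v)$ nonempty, and condition on $X\subseteq S$. Then $S\cap\Gamma$ satisfies (1) for $K_{X,\Gamma}$, a complex containing all singletons of $\Gamma$.

The event $v\in S$ has conditional probability $p_v$ and forces $S\cap\Gamma=\emptyset$. By Lemma 2, either $m=p(\Gamma)$ is bounded by an absolute constant, or
$$c_0(\ln m)^2/\ln\ln m\le\ln(1/p_v).$$
In both cases $1+m\le\Phi(1/p_v)$, provided $C$ is large enough. □

### 3.3 The Optimal Rate Is NP-Hard to Approximate

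We use the following result of Zuckerman [18].

**INDEPENDENT SET:** For every $\delta>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of an $s$-vertex graph $G$ within a factor $s^{1-\delta}$.

**Theorem 3.** *For every $0<\varepsilon<1/2$, PROBLEM 1 is NP-hard to approximate within $n^{1/2-\varepsilon}$, even if $B$ is an explicit list of pairs and triples.*

*Proof.* Take $2s$ disjoint copies of $G$. Create twin items $x,x'$ for every vertex of every copy, and one further item $v$. Thus $n=4s^2+1$. For every edge $xy$, make the four pairs between $\{x,x'\}$ and $\{y,y'\}$ sensitive. Make every triple $\{v,x,x'\}$ sensitive as well.

An item other than $v$ shares sensitive itemsets with at most $2s$ items, so its conflict sets have size at most $2s$. Every member of $\Gamma(X,v)$ is the twin of a member of $X$. If $X+v$ is safe, then $X$ contains no two twins and represents an independent set in each copy. Hence $|\Gamma(X,v)|\le2s\,\alpha(G)$. Equality holds when $X$ represents a maximum independent set in every copy.

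Thus $\kappa=2s\,\alpha(G)$. By Corollary 1, approximating $p^*$ within $n^{1/2-\varepsilon}$ approximates $\alpha(G)$ within $s^{1-2\varepsilon+o(1)}$. □

## 4 Algorithmic Approach

This section proves Theorem 2. The algorithm decides the items one at a time, and each decision depends on a ratio of two alternating sums. We expand that ratio over traces and show how to sample the traces. The samples then produce a coin of exactly the required bias.

### 4.1 Preliminary Definitions

**Definition 4.1 (Admissible complex.)** Fix positive rates $p$ and put $w=40p$. A complex is *admissible* if the load of $p$ on it is at most $1/40$. Equivalently, $w_u+w(\Gamma(X,u))\le1$ for all $X$ and all $u\notin X$.

If $K$ is admissible, so is every $K_{I,O}$, because its conflict sets are contained in conflict sets of $K$ for the same item.

From now on, $K$ is any admissible complex, $J$ is its ground set, and $n=|J|$. Fix $v$ with $\{v\}\in K$, and put $M=K-v$ and $L=K/v\subseteq M$. Decision trees refer to $L$, and we consider only traces $(A,b)$ with $A\in M$.

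Möbius inversion gives $\mathbf 1[X\in L]=\sum_{A\subseteq X}c(A)$, with $c(\emptyset)=1$. Multiply by $z^X$ and sum over $X\in M$. By Lemma 1(a),
$$Z_L(z)=Z_M(z)+\sum_{(A,b)}(-1)^{|A|-|b|}\,z^AZ_{M/A}(z).\tag{7}$$

**Definition 4.2 (Transparent set.)** Let $(A,b)$ be a trace with greedy sets $Y_1,\dots,Y_k$. A set $W\subseteq J\setminus(A+v)$ is *transparent* for it if $A\cup W\in M$ and $Y_i\cup W\in L$ for all $i$.

The empty set is transparent.

**Definition 4.3 (Hazard set.)** For the same trace, put
$$H(W)=A\cup\{u\notin A+v:\ W+u\in M\text{ and }W+u\text{ is not transparent}\}.$$

**Lemma 3.** *If $W$ is transparent for a trace of length $k$, then $w(H(W))\le2k$.*

*Proof.* Write $A=\{u_1,\dots,u_k\}$ and $W_i=W\cup\{u_1,\dots,u_i\}$. Take $u\in H(W)\setminus A$.

If $W_k+u\notin M$, the least $i$ with $W_i+u\notin M$ is positive, and $u\in\Gamma(W_{i-1},u_i)$. Otherwise $(Y_i\cup W)+u$ lies in $M\setminus L$ for some $i$, and then $u\in\Gamma(Y_i\cup W,v)$.

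So $H(W)$ is covered by the $k$ sets $\Gamma(W_{i-1},u_i)+u_i$ and the $k$ sets $\Gamma(Y_i\cup W,v)$. Each has weight at most 1. □

### 4.2 The Building Block

The procedure in Figure 1 grows a random member of $M$ and reads a trace from its decision tree. It uses the rational number
$$\pi_k=\frac{(n)_k}{n^k}\Big(1-\frac kn\Big)^{n-k}=\prod_{s=n-k+1}^{n}\Big(1-\frac1s\Big)^{s-1}\ge3^{-k}.$$

> **TRACE$(K,v,k)$**, for $1\le k<n$
>
> 1. Set $S_0=\emptyset$. In each round $t=1,\dots,n$, draw at most one item, choosing each $u\ne v$ with probability $w_u/(2n)$. If $u$ is drawn and $S_{t-1}+u\in M$, set $S_t=S_{t-1}+u$. Otherwise set $S_t=S_{t-1}$.
> 2. Choose $b\in\{0,1\}^{k-1}$ uniformly. Fail unless $b$ is a $k$-path of $\mathcal T(S_n)$. Let $A$ be its set of queried items. Fail unless $(A,b)$ is a trace.
> 3. Put $H_t=H(S_{t-1}\setminus A)$. Fail unless the run is *good* for $(A,b)$: each item of $A$ was drawn exactly once, and no other round $t$ drew an item of $H_t$.
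> 4. Return $(A,b)$ with probability
> $$\frac{3^{-k}}{\pi_k}\prod_t\frac{1-k/n}{1-w(H_t)/(2n)},$$
> where $t$ ranges over the rounds that drew no item of $A$. Otherwise fail.

**Figure 1. Sampling a trace.**

**Lemma 4.** *TRACE returns each trace $(A,b)$ of length $k$ with probability exactly $2\cdot12^{-k}w^A$. In particular, the sum of $w^A$ over all traces of length $k$ is at most $12^k/2$.*

*Proof.* Fix $(A,b)$. In a run that is good for it, induction on $t$ shows that every $S_t\setminus A$ is transparent. By Lemma 3, the number in step 4 is then a probability.

Transparency also implies that each item of $A$ is accepted when drawn. Hence $S_n=A\cup W$ with $W$ transparent. By Lemma 1(b), step 2 recovers $A$ whenever it chooses $b$. So step 4 is reached with $(A,b)$ exactly when the run is good for $(A,b)$ and $b$ is chosen.

There are $(n)_k$ ways to assign distinct rounds to the items of $A$. Fix one. The round assigned to $u$ draws it with probability $w_u/(2n)$. Given a good history, any other round avoids $H_t$ with probability $1-w(H_t)/(2n)$. Multiplied by the corresponding factor of step 4, this becomes $1-k/n$, whatever the history. The total probability is therefore
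$$2^{-(k-1)}\,(n)_k\,\frac{w^A}{(2n)^k}\Big(1-\frac kn\Big)^{n-k}\frac{3^{-k}}{\pi_k}=2\cdot12^{-k}w^A.\qquad\square$$

**Theorem 4.** *If $p$ has load at most $1/40$ on $K$, then $Z_K(z)\ne0$ for all complex $z$ with $|z_u|\le p_u$ for every $u$. Moreover, for $\{v\}\in K$,*
$$\left|\frac{Z_{K/v}(z)}{Z_{K-v}(z)}-1\right|\le\frac12.$$

*Proof.* We use induction on $n$ and prove in addition that
$$\left|z^AZ_{K/A}(z)/Z_K(z)\right|\le24^{-|A|}w^A\quad\text{for all }A\in K.\tag{8}$$
The case $K=\{\emptyset\}$ is immediate. Otherwise take any $v$ with $\{v\}\in K$. By induction $Z_M\ne0$, so we may put $a=Z_L/Z_M$. Identity (7), the bound (8) for $M$, and Lemma 4 give
$$|a-1|\le\sum_{k\ge1}24^{-k}\cdot\frac{12^k}2=\frac12.$$
Thus $|z_va|\le3w_v/80\le3/80$, and $Z_K=Z_M(1+z_va)\ne0$. Also
$$\left|\frac{z_vZ_{K/v}}{Z_K}\right|=\left|\frac{z_va}{1+z_va}\right|\le\frac{3w_v}{77}\le\frac{w_v}{24}.$$
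For nonempty $A\in K$, choose $v\in A$ and multiply this bound by (8) for $K/v$ and $A\setminus\{v\}$. This proves (8) for $K$. □

There is a near converse. If the univariate polynomials of all links of $K$ have no zeros in a disc centred at 0, then every uniform rate in that disc makes (2) positive for $T=J$. Intersecting the resulting random set with each transaction shows that the rate is feasible. By Corollary 1 and Theorem 4, the largest such disc has radius $\kappa^{-1+o(1)}$.

### 4.3 The Sanitization Algorithm

From now on all polynomials are evaluated at $z=-p$. They are positive there, by Theorem 4 and continuity from $z=0$. Define
$$a(K,v)=\frac{Z_{K/v}}{Z_{K-v}},\qquad f(K,v)=\frac{p_vZ_{K/v}}{Z_K}=\frac{p_va(K,v)}{1-p_va(K,v)}.$$
For $A=\{u_1<\dots<u_k\}$, write $M_i=M/\{u_1,\dots,u_{i-1}\}$. Dividing (7) by $Z_M$ and telescoping gives
$$a(K,v)=1+\sum_{(A,b)}(-1)^{|b|}\prod_{i=1}^{|A|}f(M_i,u_i).\tag{9}$$
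Figure 2 turns this identity into a sampler. All calls use fresh randomness.

> **COIN$(K,v)$**
>
> 1. Choose $k\ge1$ with probability $2^{-k}$. If $k<n$, call TRACE$(K,v,k)$.
> 2. If no trace was obtained, return 1 with probability $2/3$ and 0 otherwise.
> 3. Let $(A,b)$ be the trace. Choose $j\in\{1,2,3\}$ uniformly.
>    - If $j=1$, return 1.
>    - If $j=2$, return 1 if $|b|$ is even and 0 if it is odd.
>    - If $j=3$, compute $y=\prod_{i=1}^k\mathrm{RATIO}(M_i,u_i)$. Return $y$ if $|b|$ is even and $1-y$ if it is odd.
>
> **RATIO$(K,v)$**
>
> 1. Choose $g\ge1$ with probability $\frac9{10}(3p_v/2)^{g-1}$. With the remaining probability, return 0.
> 2. Return the product of $g$ calls to COIN$(K,v)$.
>
> **SANITIZE$(T)$**
>
> 1. Set $I=O=\emptyset$.
> 2. Take each $v\in T$ in turn. If $I+v$ is safe, call COIN$(K_{I,O+v},v)$ with probability $3p_v/2$. Add $v$ to $I$ if the call is made and returns 1. In all other cases add $v$ to $O$.
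> 3. Release $I$.

**Figure 2. The faithful sanitizer.**

Since $3p_v/2\le3/80$, the probabilities in RATIO sum to at most $\frac9{10}\cdot\frac{80}{77}<1$.

**Lemma 5.** *COIN returns 1 with probability $2a(K,v)/3$, and RATIO returns 1 with probability $24f(K,v)/w_v$. One call to COIN causes at most three calls to COIN in expectation, including itself.*

*Proof.* We use induction on $n$. Each $M_i$ has a smaller ground set than $K$. Given the trace $(A,b)$, COIN therefore returns 1 with probability
$$\frac23+\frac{(-1)^{|b|}}3\prod_{i=1}^k\frac{24f(M_i,u_i)}{w_{u_i}}.$$
By Lemma 4, this trace is obtained with probability $2\cdot24^{-k}w^A$. Averaging and using (9) gives $2a(K,v)/3$. It follows that RATIO returns 1 with probability
$$\frac9{10}\sum_{g\ge1}\Big(\frac{3p_v}2\Big)^{g-1}\Big(\frac{2a(K,v)}3\Big)^g=\frac{3f(K,v)}{5p_v}=\frac{24f(K,v)}{w_v}.$$

In expectation, COIN makes at most $\frac13\sum_kk2^{-k}=\frac23$ direct calls to RATIO. Each of these makes at most $\frac9{10}(80/77)^2<1$ direct calls to COIN in expectation. The expected number of calls to COIN at depth $d$ is thus at most $(2/3)^d$, and these bounds sum to 3. □

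*Proof of Theorem 2.* The set $I$ is always safe. We claim that, once the items of $I\cup O$ have been processed, the state $(I,O)$ has probability $p^IZ_{K_{I,O}}$. This holds initially.

Let $v$ be the next item, and put $K'=K_{I,O+v}$, so that $K'-v=K_{I,O}$. If $I+v$ is unsafe, then $Z_{K'}=Z_{K'-v}$ and $v$ goes to $O$, as the claim requires.

Otherwise $K'/v=K_{I+v,O}$. By Lemma 5, $v$ is kept with probability $p_vZ_{K'/v}/Z_{K'-v}$. The two successor states then have probabilities
$$p^{I+v}Z_{K'/v}\qquad\text{and}\qquad p^I(Z_{K'-v}-p_vZ_{K'/v})=p^IZ_{K'}.$$
This proves the claim. At the end it gives (2), and hence (1).

Every complex that arises has the form $K_{I,O}$ with $I\cup O\subseteq T$, so a membership test in it is one safety test. TRACE uses $O(k|T|^2)$ tests, and $\mathbb Ek=2$. By Lemma 5 the expected total is $O(|T|^3)$. For rational $p$, all random choices can be made with rational coins of polynomial bit length. Fair bits simulate such coins exactly in expected polynomial time. □

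*Note.* The proof only uses conflicts among the items of $T$. For a given database, it is enough that the load be at most $1/40$ inside each transaction.

### 4.4 Comparison Results

Table 1 compares the conflict degree with the maximum degree on four families. In every row $\kappa=g$, so our algorithm attains the rate $1/(40(g+1))$. The rate obtainable from [3] is about $1/(e\Delta)$.

| Sensitive itemsets | $\Delta$ | $\kappa$ |
|---|---|---|
| All pairs among $g+1$ items | $g$ | $g$ |
| One item paired with each of $g$ others | $g$ | $g$ |
| One item from each of $k\ge2$ disjoint categories of size $g$ | $g^{k-1}$ | $g$ |
| All $(k+1)$-subsets of $k+g$ items | $\binom{k+g-1}{k}$ | $g$ |

**Table 1. Maximum degree and conflict degree.**

In the first row $p^*=1/(g+1)$, so the lower bound of Corollary 1 is tight up to a constant. In the second row, a uniform rate is feasible exactly when $p\le(1-p)^g$. There $p^*\sim(\ln g)/g$, so the factor $\Phi$ cannot be replaced by a constant. In these two rows the constant from [3] is better than ours. In the last two rows our rate can be exponentially larger.

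The advantage persists when rules overlap. Suppose that each rule lists categories of at most $g$ items and forbids any transaction that meets all of them. Suppose also that each item is mentioned by at most $r$ rules. An item of $\Gamma(X,v)$ completes a rule that mentions $v$, and it lies in the first category of that rule missed by $X+v$. Hence $\kappa\le rg$. The rate $1/(40(rg+1))$ is thus available however many categories the rules involve.

## 5 Concluding Remarks

Two directions remain open. The first is quantitative. The worst-case value of $\kappa p^*$ lies between order $\ln\kappa$ and $\exp(O(\sqrt{\ln\kappa\ln\ln\kappa}))$, and we conjecture that the logarithm is correct. We also do not know whether every feasible rate can be attained efficiently up to a constant factor.

The second concerns the model. Theorem 1 applies to sanitizers that treat transactions separately and are exact on itemsets of every size. Higher rates may be possible when only short itemsets matter, or when a small bias is acceptable. This is important for small databases, since estimating the support of $X$ to constant relative error from a faithful release needs an original support of order $p^{-|X|}$. A characterization for these weaker requirements would tell the data owner how much sampling error can be traded for bias.
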